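# A sharp threshold for testing the persistence of communities in dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a series of networks the connectivity usually changes over time, and one wants to know whether the communities change too. The eigen test of Liu [2018] asks this by comparing leading eigenspaces, and its theory was left open. We determine when the question can be answered. We construct a polynomial-time test whose level holds in finite samples, for all connectivity matrices and any number of communities. We then find its power for networks with equal expected degrees, which may be bounded. Let $M_t$ be the normalized signal of network $t$, and discard the largest common invariant subspace on which $\|\sum_t M_t\otimes M_t\|\le 1$. The test certifies the full rank of what remains, and a matching lower bound shows that in general no test can certify more. Above the threshold, a change of eigenspace is detected once its size is $\gg n^{-1/4}$, which in a block model means that $\gg\sqrt n$ nodes move. This rate is optimal. The test can succeed when every network, and every weighted average of the networks, is below the Kesten–Stigum threshold. The same procedure treats change points, trends and outliers.

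## 1 Introduction

Brain networks and gene co-expression networks are observed at many ages. Their connectivity strengthens and weakens during development whether or not any node changes community. A test of persistence must therefore treat all the connectivity matrices as nuisance parameters.

Liu [2018] posed this problem and proposed the eigen test, which averages the networks on each side of a candidate change point and compares their leading eigenspaces. There are two obstacles to a theory for it. It is calibrated by permutation, but networks with different connectivity are not exchangeable. Also, when the signal-to-noise ratio is bounded, an estimated eigenspace has an error of constant size that depends on the nuisance parameters. An observed distance between eigenspaces may then be entirely estimation error.

We replace the eigen test by a test of rank, and prove three things.

1. **Level.** The test is valid at every sample size, with no condition on degrees, community sizes or signal strength (Theorem 3.1).
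2. **Threshold.** The signal splits into a visible part and a hidden part, determined by the operator $\sum_t M_t\otimes M_t$. The test certifies the rank of the visible part without knowing the parameters (Theorem 3.2). The hidden part cannot in general be detected (Theorem 3.3).
3. **Resolution.** Visible eigenspaces are told apart at distance $\gg n^{-1/4}$, and their squared distance is estimated at rate $n^{-1/2}$. Both rates are optimal (Theorems 3.2, 3.3 and 4.1).

Changing connectivity turns out to help. If the $M_t$ have no nontrivial common invariant subspace, the single inequality $\|\sum_t M_t\otimes M_t\|>1$ makes every direction visible, including those with very small eigenvalues.

Section 2 gives the model and defines the visible subspace. Section 3 reviews earlier work and presents the test and the main theorems. Section 4 treats trends and outliers, Section 5 works out block model examples, and Section 6 lists what remains open. The proofs are in the appendices.

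## 2 Background information

### 2.1 Block models and their eigenspaces

We observe symmetric $n\times n$ matrices $A_1,\dots,A_T$ whose entries $A_{t,ij}$, $i<j$, are independent with means $P_{t,ij}$. Each entry is a Bernoulli variable or a finite sum of independent Bernoulli variables. Thus $A_t$ may pool any number of subjects from one age window.

In a stochastic block model (SBM), $P_t=\Theta_tB_t\Theta_t^T$, where $\Theta_t$ is an $n\times K$ membership matrix and $B_t$ is the connectivity matrix. For a set of times $I\subset[T]$, let

$$k(I)=\operatorname{rank}\,[P_t: t\in I]$$

be the dimension of the joint column space. If the memberships are constant on $I$, then $k(I)\le K$ for all choices of the $B_t$. When each $P_t$ has rank $K$, the converse holds up to relabelling. The bound $k(I)\le K$ also holds for persistent mixed memberships and persistent degree corrections.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\sigma_j$ for the $j$th largest singular value. A nonnegative random sequence is *bounded below* if its reciprocal is $O_P(1)$.

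### 2.2 The visible subspace

Let $M_1,\dots,M_T$ be self-adjoint operators on a finite-dimensional Euclidean space $\mathcal H$. A subspace $\mathcal U$ is *invariant* if $M_t\mathcal U\subset\mathcal U$ for all $t$. Its orthogonal complement is then invariant too. For invariant $\mathcal U$, put

$$\rho(\mathcal U)=\Big\|\sum_{t} M_t|_{\mathcal U}\otimes M_t|_{\mathcal U}\Big\|,\qquad \rho=\rho(\mathcal H).$$

For a word $w=t_1\cdots t_\ell$, write $M_w=M_{t_1}\cdots M_{t_\ell}$.

**Lemma 2.1.**

*(i) $\rho(\mathcal U)^\ell\le\sum_{|w|=\ell}\|M_w|_{\mathcal U}\|_F^2\le\dim(\mathcal U)\,\rho(\mathcal U)^\ell$.*

*(ii) There is a largest invariant subspace $\mathcal N$ with $\rho(\mathcal N)\le1$.*

*(iii) For bounded self-adjoint operators $S_t$, $\ \|\sum_tM_t\otimes M_t\otimes S_t\|\le\rho\max_t\|S_t\|$.*

We call $\mathcal N$ the *hidden subspace* and $\mathcal V=\mathcal N^\perp$ the *visible subspace*. For one network, $\mathcal V$ is spanned by the eigenvectors whose squared eigenvalue exceeds 1, which is the Kesten–Stigum condition. If the only invariant subspaces are $0$ and $\mathcal H$, we call the family *irreducible*. Then $\mathcal V=\mathcal H$ when $\rho>1$, and $\mathcal V=0$ otherwise.

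## 3 Change point detection

### 3.1 Related works

Most network change point theory, such as Wang et al. [2021], takes constant $P_t$ as the null hypothesis, so a change of connectivity counts as a change. Cribben and Yu [2017] and Liu [2018] proposed eigenvector statistics aimed at memberships alone. Arroyo et al. [2021] studied the common subspace model. Brahma et al. [2026] give an asymptotic two-sample test of subspace equality, for growing degrees and signals strong enough to estimate each eigenspace.

At bounded degree, the closest result is that of Gangrade et al. [2018]. For two balanced communities with the same connectivity in both networks, they detect $n^{1/2+\epsilon}$ moved nodes when the signal exceeds an unspecified constant. They ask for exact thresholds, for more communities and for richer models.

For one network, the Kesten–Stigum threshold was established by Massoulié [2014], Mossel et al. [2015, 2018] and Bordenave et al. [2018]. Stephan and Massoulié [2022] allow scalar edge weights. For several networks with specified parameters, limits of detection and recovery are studied by Ghasemian et al. [2016], Mayya and Reeves [2019], Yang et al. [2024] and Gong et al. [2026], and special cases of $\rho$ occur there. Those works concern finding communities. Here the null hypothesis itself contains communities of arbitrary strength.

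We borrow several tools. Self-avoiding walks with a second moment bound and colour coding come from Hopkins and Steurer [2017]. Abbe and Sandon [2018] combine walks of different lengths to cancel dominant eigenvalues. Node splitting is used by Chen and Lei [2018], and our propagation step is a Krylov iteration. The lower bounds use the conditioned second moment method [Banks et al., 2016, Perry et al., 2018], the low-degree calculation of Bandeira et al. [2021], and an argument of Gangrade et al. [2018].

### 3.2 Problem setting

We test

$$H_0:\ k([T])\le K.$$

This contains the membership null $\Theta_1=\dots=\Theta_T$ with arbitrary $B_t$. The level of our test needs nothing beyond Section 2.1. We study power under the following assumption.

**Assumption 1.** *$T$ is fixed and $n\to\infty$. The nodes have i.i.d. types $x_i\sim\mu$. Given the types, the entries are as in Section 2.1, the law of $A_{t,ij}$ depends only on $n$, $t$ and $\{x_i,x_j\}$, and*

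$$P_{t,ij}=\frac{d_t+\sqrt{d_t}\,M_t^{(n)}(x_i,x_j)}{n}.$$

*The degrees $d_t=d_t(n)$ are bounded away from zero and are $o(n)$. The kernels $M_t^{(n)}$ are symmetric, are bounded by $b$, satisfy $\int M_t^{(n)}(x,y)\,d\mu(y)=0$, and converge in $L^2(\mu\otimes\mu)$ to kernels $M_t$ of finite rank.*

A type may record a node's whole history of memberships. The integral condition says that all nodes have the same expected degree. This is the usual hard case, in which degrees say nothing about communities.

Regard $M_t$ as an operator on $L^2(\mu)$, and apply Section 2.2 to the span $\mathcal H$ of the ranges of the $M_t$. Define the *visible rank*

$$k_{\rm vis}(I)=1+\dim\sum_{t\in I}M_t\mathcal V .$$

Let $\Pi_t$ project onto $U_t=\operatorname{span}(1)\oplus\operatorname{range}M_t^{(n)}$. Then $\gamma_{st}=\|\Pi_s-\Pi_t\|$ is the population version of the eigen test statistic. We call time $t$ *visible* if

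$$\operatorname{rank}M_t^{(n)}=\operatorname{rank}M_t=K-1\quad\text{and}\quad\operatorname{range}M_t\subset\mathcal V .$$

Our main example is the *redraw model*, which follows the simulations of Liu [2018]. Labels are drawn from a fixed positive law on $[K]$. After time $\tau$, each node redraws its label with probability $\pi_n$, where $\pi_n\to\pi$. Let $e:[K]\to\mathbb R^{K-1}$ have mean zero and identity covariance under the label law, and let $g_t(x)$ be the label of type $x$ at time $t$. Set

$$M_t^{(n)}(x,y)=e(g_t(x))^T\beta_t\,e(g_t(y))$$

for fixed symmetric matrices $\beta_t$. We require that $nP_{t,ij}/d_t$ stay bounded away from zero. If $s\le\tau<t$ and $\beta_s,\beta_t$ are invertible, then $\gamma_{st}^2=1-(1-\pi_n)^2$.

### 3.3 The rank test

The inputs are a level $\alpha$ and tuning constants $r\ge1$, $b>0$ and $\eta\in(0,1/5]$. To *centre* a vector is to subtract the mean of its entries.

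**Step 1: splitting.** Set aside disjoint node sets $F_0,\dots,F_{r+2}$, each of size $h=\lfloor\eta n/(2r+6)\rfloor$. Put $\nu=(1-\eta)n$ and draw $N\sim\text{Poisson}(\nu)$. Let $F_*$ be the first $N$ remaining nodes, or all of them if there are fewer. If $h<2$ or $F_*$ is empty, output $\hat k\equiv0$. Let $\hat d_t$ be $n$ times the average off-diagonal entry of $A_t$ inside $F_0$, or 1 if that average is zero.

**Step 2: seeds.** Consider tuples $C=(C_1,\dots,C_T)$ of symmetric $r\times r$ matrices with $\|\sum_tC_t\otimes C_t\|\le1$. By Lemma 2.1(i) they satisfy $\sum_t\|C_t\|_F^2\le r$. Choose among them a finite $\eta/(2b)$-net for the distance $\sum_t\|C_t-C_t'\|$. Also choose $r^2+1$ disjoint intervals $[\theta,\theta']\subset[1+\eta,1+2\eta]$ with $\theta<\theta'$.

For each interval we build a polynomial filter. Put $\theta''=T\sqrt r\,b+2$. Let $\Omega\subset\mathbb C$ be the union of the central disc $\{|z|\le\theta\}$ and the two outer closed discs with diameters $\pm[\theta',\theta'']$. By Runge's theorem, some real polynomial $p$ is within $1/10$ of 0 on the central disc and within $1/10$ of 1 on the outer discs. For odd $m$, let

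$$\operatorname{maj}_m(y)=\sum_{j>m/2}\binom mj y^j(1-y)^{m-j}.$$

Then $\operatorname{maj}_m(y)=1-\operatorname{maj}_m(1-y)$, and $|\operatorname{maj}_m(y)|\le0.44^{m/2}$ for $|y|\le1/10$. Take the least odd $m$ with $0.44^{m/2}\le1/(2n)$, and put $q=\operatorname{maj}_m(p)-\operatorname{maj}_m(p(0))$. So $q(z)=\sum_{\ell=1}^Lq_\ell z^\ell$ has degree $L=O(\log n)$, and

$$|q|\le1/n\ \text{ on the central disc},\qquad|q-1|\le1/n\ \text{ on the outer discs}.\tag{1}$$

For each $C$ in the net and each interval, define $r\times r$ blocks indexed by $i,j\in F_*$:

$$X_{ij}=\sum_tC_t\,\frac{A_{t,ij}-\hat d_t/n}{\sqrt{\hat d_t}},\qquad S(i,j)=\sum_{\ell=1}^Lq_\ell\sum_{i=i_0,i_1,\dots,i_\ell=j}X_{i_0i_1}\cdots X_{i_{\ell-1}i_\ell}.\tag{2}$$

The inner sum runs over distinct nodes of $F_*$. The symmetric matrix $S$ is approximated by colour coding, as in Appendix A.2. For each of $r^2$ independent standard Gaussian vectors $\mathbf g$, form $\sqrt\nu\,S\mathbf g/\max(1,|S\mathbf g|)$. Split it into $r$ vectors indexed by $F_*$, and centre them. All the vectors so obtained are the *probes* on $F_*$.

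**Step 3: propagation.** For $a=1,\dots,r+1$ in turn, take each $t$ and each probe $v$ on each earlier set $F\in\{F_*,F_1,\dots,F_{a-1}\}$. Form

$$\frac{n}{|F|\sqrt{\hat d_t}}\sum_{j\in F}A_{t,ij}v_j,\qquad i\in F_a,\tag{3}$$

and centre it. These vectors are the probes on $F_a$.

**Step 4: counting dimensions.** Fix $c\in\{1,\dots,n\}$. Clip the entries of the probes on $F_r$ to $[-c,c]$ and centre them again. Let $V_j$ list their values at node $j$. For $i\in F_{r+2}$, put

$$y_{t,j}=\frac nh\big(\hat d_t^{-1},\ \hat d_t^{-1/2}V_j\big),\qquad Z'_{t,i}=\sum_{j\in F_r}A_{t,ij}\,y_{t,j},\qquad\hat a_i=\sum_t\sum_{j\in F_r}A_{t,ij}|y_{t,j}|^2 .$$

With $\delta=\alpha/(3c(c+1))$, let $a'=2|\hat a|+4\delta^{-1}\max_{t,j}|y_{t,j}|^2$. Define $Z''_{t,i}$ and $a''$ in the same way from $F_{r+1}$. Finally let

$$G_{st}=\frac1h\sum_{i\in F_{r+2}}Z'_{s,i}(Z''_{t,i})^T,\qquad G_I=(G_{st})_{s,t\in I},\qquad\lambda_c=\frac1h\sqrt{2^Ta'a''/\delta}.$$

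Let $\hat k(I)$ be the number of singular values of $G_I$ that exceed $\lambda_c$, maximized over $c$. **Reject $H_0$ if $\hat k(I)>K$ for some $I$.**

For fixed $T$ and fixed tuning constants, the procedure takes $n^{O(1)}$ arithmetic operations.

### 3.4 Theoretical results

#### 3.4.1 Level

**Theorem 3.1.** *In the model of Section 2.1, for all $n$, $T$, mean matrices and tuning constants,*

$$\mathbb P\big(\hat k(I)\le k(I)\text{ for all }I\subset[T]\big)\ge1-\alpha .$$

The reason is that $G_I$ is a matrix of rank at most $k(I)$ plus a product of two independent noise matrices. This holds however poor the probes are.

#### 3.4.2 Power

**Assumption 2.** *The input $b$ is the bound in Assumption 1, $r\ge\dim\mathcal H$, and $\sum_tM_t\otimes M_t$ has no eigenvalue with modulus in $(1,(1+5\eta)^2)$.*

This only restricts the tuning. It holds whenever $r$ and $b$ are large enough and $\eta$ is small enough.

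**Theorem 3.2.** *Under Assumptions 1 and 2, the following hold for every fixed $\alpha\in(0,1)$.*

*(a) With probability tending to one, $\hat k(I)\ge k_{\rm vis}(I)$ for all nonempty $I$. In particular, the power tends to one if $k_{\rm vis}([T])>K$.*

*(b) If $s$ and $t$ are visible and $n^{1/4}\gamma_{st}\to\infty$, then $\hat k(\{s,t\})>K$ with probability tending to one.*

The proof has three parts. First, $S$ has bounded Frobenius norm and acts on the signal like the projection onto all large eigenvalues of $\sum_tC_t\otimes M_t$ at once. Second, the net contains an approximate rescaled copy of the family $(M_t)$ on each invariant subspace, so no subspace with $\rho(\mathcal U)>1$ is missed. Third, Step 3 multiplies by the $M_t$ until the probes span $\mathcal V$. The probes stay noisy throughout, but they only need to have full rank on $\mathcal V$.

#### 3.4.3 Lower bounds

Call a sequence of models $\mathbb P$ *confusable* with $\mathbb Q$ if, for some constant $C_0$,

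$$\mathbb P(E)\le C_0\sqrt{\mathbb Q(E)}+o(1)\quad\text{uniformly over events }E.$$

Then no test between them has both error probabilities tending to zero.

**Theorem 3.3.** *Suppose Assumption 1 holds with Bernoulli entries. In (a) and (b), suppose also that $M_t^{(n)}=M_t$.*

*(a) Let $\psi(x)$ and $\xi(x)$ be the vectors of values of orthonormal bases of $\mathcal V$ and $\mathcal N$. Suppose $\rho(\mathcal N)<1$, $\xi$ is independent of $\psi$, and $\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2}$ for all $u$. Let $\mathbb Q$ be the model with the hidden part of every $M_t$ deleted. If all $d_t$ exceed a constant depending on the kernels, then $\mathbb P$ is confusable with $\mathbb Q$. No such degree condition is needed when $\mathcal V=0$. Consequently, any $\tilde k$ with the property in Theorem 3.1 satisfies*

$$\mathbb P\big(\tilde k(I)>k_{\rm vis}(I)\text{ for some }I\big)\le C_0\sqrt\alpha+o(1).$$

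*(b) Suppose $\rho<1$, with any law of the types. Let $\mathbb Q$ consist of independent Erdős–Rényi graphs with edge probabilities $d_t/n$. For any $D=o(n)$, all polynomials $f$ of degree at most $D$ in the entries satisfy $\mathbb E_{\mathbb P}f\le C_0(\mathbb E_{\mathbb Q}f^2)^{1/2}$ for large $n$.*

*(c) The redraw model with $\pi_n=O(n^{-1/2})$ is confusable with the same model with $\pi_n=0$.*

Independent random signs satisfy the conditions on $(\psi,\xi)$ in (a). Every tuple of symmetric matrices is realized by such a model once the degrees exceed a constant. So, apart from the critical case $\rho(\mathcal N)=1$, **$k_{\rm vis}$ is exactly the rank that can be certified, in the worst case over models with given signal matrices.**

Part (b) applies to each individual model. For any irreducible family, Theorem 3.2 succeeds when $\rho>1$, and when $\rho<1$ no polynomial of degree $o(n)$ strongly separates the data from pure noise. Part (c) shows that the rate $n^{-1/4}$ is optimal even for the membership null.

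### 3.5 Multiple change points

Theorem 3.1 is simultaneous in $I$. So in an SBM, with probability at least $1-\alpha$, every interval with $\hat k(I)>K$ contains a change of membership. If the kernels are fixed and $\mathcal V=\mathcal H$, then $k\le k_{\rm vis}$, and the two theorems give $\hat k=k$ with probability at least $1-\alpha-o(1)$. All changes of eigenspace are then identified.

Long series are handled by pooling, without knowing the change times. Suppose a series has finitely many stages, each a fixed fraction of its length. Suppose the parameters are constant within stages, and the stage totals satisfy Assumption 1 with constant degrees. The individual networks may be arbitrarily sparse.

Pool the series into $W$ equal windows. A window covering a fraction $u$ of a stage with signal $M$ has signal $\sqrt u\,M$. A window straddling two stages has a linear combination of their signals. For large $W$ the invariant subspaces are therefore unchanged, and by Lemma 2.1(i) each $\rho(\mathcal U)$ is at least $1-O(1/W)$ times its former value. So nothing visible is lost.

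## 4 Trend detection and outlier detection

### 4.1 Estimating the amount of change

Liu [2018] describes a trend by the distance between eigenspaces at different lags. These distances can be estimated at the parametric rate. Compute $G_{st}$ without clipping, and let $G_{tt}^+$ be the pseudoinverse of the best rank-$K$ approximation of $G_{tt}$.

**Theorem 4.1.** *Under Assumptions 1 and 2, if $s$ and $t$ are visible, then*

$$2K-2\operatorname{tr}\big(G_{ss}^+G_{st}G_{tt}^+G_{ts}\big)=\|\Pi_s-\Pi_t\|_F^2+O_P(n^{-1/2}).$$

In the redraw model the target is $2(K-1)(1-(1-\pi_n)^2)$. By Theorem 3.3(c), no estimator has error $o_P(n^{-1/2})$ for both $\pi_n=0$ and $\pi_n=n^{-1/2}$.

### 4.2 Abrupt changes, gradual changes and outliers

Given a list of collections $\mathcal J$ of sets of times, consider the hypothesis

$$\text{for some listed }\mathcal J,\quad k(I)\le K\ \text{ for all }I\in\mathcal J.\tag{4}$$

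Partitions of $[T]$ into at most $j+1$ intervals give "at most $j$ change points". With $j=1$, this tests an abrupt change against a change spread over several times. Complements of $j$-element sets give "persistent apart from $j$ outliers".

**Corollary 4.2.** *Reject (4) when $\hat k$ violates it. This test has level $\alpha$. Under Assumptions 1 and 2, its power tends to one if $k_{\rm vis}$ violates (4). If $k_{\rm vis}$ satisfies (4), then under the conditions of Theorem 3.3(a) the model is confusable with one that satisfies (4).*

This follows from Theorems 3.1–3.3, because decreasing a rank function preserves (4).

## 5 Application to block models

### 5.1 Two communities

Take the redraw model with two equally likely labels and Bernoulli entries. If the within and between probabilities at time $t$ are $a_t/n$ and $b_t/n$, then $\beta_t^2=(a_t-b_t)^2/(2(a_t+b_t))$. Suppose that $\Lambda_1=\sum_{t\le\tau}\beta_t^2$ and $\Lambda_2=\sum_{t>\tau}\beta_t^2$ are positive. Call the change *detectable* if, for every $\alpha$, some level-$\alpha$ test of the membership null has power tending to one.

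**Corollary 5.1.** *In this model*

$$\rho=\tfrac12\Big(\Lambda_1+\Lambda_2+\sqrt{(\Lambda_1-\Lambda_2)^2+4\Lambda_1\Lambda_2(1-\pi)^4}\Big).$$

*If $\pi<1$ and $\rho\ne1$, the change is detectable if and only if $\rho>1$ and $\sqrt n\,\pi_n\to\infty$.*

Complete reorganization is harder to detect than partial reorganization. When $\pi_n=1$, the old and new contrasts span orthogonal invariant lines, and both must be visible. Take $\Lambda_1=2$, $\Lambda_2=0.01$ and large constant degrees. Redrawing 1% or 99% of the labels is detectable. By Theorem 3.3(a), redrawing all of them is not: it is confusable with the old communities persisting while their contrast disappears.

### 5.2 Three communities

Take $K=3$, $T=2$, $\tau=1$, $\pi_n\to0$, and

$$\beta_1=u\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\beta_2=u\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The family is irreducible and $\rho=2u^2$. Every combination $c_1\beta_1+c_2\beta_2$ with $c_1^2+c_2^2=1$ has norm $|u|$. For $1/2<u^2<1$, every weighted average of the networks is therefore below the Kesten–Stigum threshold. The rank test still detects the change whenever $n\pi_n\gg\sqrt n$. This is why the weights in (2) are matrices.

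## 6 Next steps

**Discrete structure.** For a particular SBM with many communities, the discreteness of the labels may reveal part of $\mathcal N$. Theorem 3.3(a) shows that this cannot be guaranteed from the signal matrices. We do not determine the information-theoretic threshold of each individual SBM.

**Degrees.** The level guarantee allows unequal expected degrees, but the power theory does not. When visible and hidden parts coexist, our lower bound needs degrees above a constant.

**Practice.** The net is large and $\lambda_c$ is conservative. Theorem 3.1 holds for any probes computed without the edges at $F_{r+2}$, so Steps 2 and 3 can be replaced by any convenient embedding without affecting the level.

# Appendices

## A Proofs of the upper bounds

Constants $C_0,C_1,\dots$ do not depend on $n$.

### A.1 The visible subspace and the level

*Proof of Lemma 2.1.* Restrict all operators to $\mathcal U$. By self-adjointness,

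$$\rho(\mathcal U)^\ell=\Big\|\sum_{|w|=\ell}M_w\otimes M_w\Big\|\le\sum_{|w|=\ell}\|M_w\|_F^2 .$$

Identify $\sum_tM_t\otimes M_t$ with the map $\Phi(Y)=\sum_tM_tYM_t$. The right side equals $\langle\mathrm{Id},\Phi^\ell(\mathrm{Id})\rangle$, which is at most $\dim(\mathcal U)\rho(\mathcal U)^\ell$. This proves (i).

By (i), $\rho(\mathcal U)\le1$ if and only if $\sup_\ell\sum_{|w|=\ell}|M_wf|^2<\infty$ for all $f\in\mathcal U$. This property passes to sums of invariant subspaces, which proves (ii).

The operator in (iii) is self-adjoint. By (i), its $\ell$th power has norm at most $\dim(\mathcal H)\rho^\ell\max_t\|S_t\|^\ell$. Take $\ell$th roots and let $\ell\to\infty$. □

*Proof of Theorem 3.1.* Fix $c$. Condition on the internal randomness and on all entries not incident to $F_{r+2}$. Let $Z'_I$ have rows $(Z'_{t,i})_{t\in I}$, and put $\varepsilon'=Z_I'-\mathbb EZ'_I$. Define $Z_I''$ and $\varepsilon''$ likewise. All rows of $\varepsilon'$ and $\varepsilon''$ are independent and centred. Since $\operatorname{Var}A_{t,ij}\le\mathbb EA_{t,ij}$, we have $\mathbb E|\varepsilon'_i|^2\le m'_i:=\mathbb E\hat a_i$. Define $m''$ similarly.

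Restrict the joint column space of $(P_t)_{t\in I}$ to $F_{r+2}$. The resulting space has dimension at most $k(I)$ and contains the columns of $\mathbb EZ'_I$ and $\mathbb EZ''_I$. Let $Q$ project onto its orthogonal complement. Then

$$hG_I=(Z'_I)^T(\mathrm{Id}-Q)Z''_I+(\varepsilon')^TQ\varepsilon'' .$$

The first term has rank at most $k(I)$, so $h\,\sigma_{k(I)+1}(G_I)\le\|(\varepsilon')^TQ\varepsilon''\|_F$. The symmetric matrix $(Q_{ij}^2)$ has row sums at most 1. Hence

$$\mathbb E\|(\varepsilon')^TQ\varepsilon''\|_F^2=\sum_{i,j}Q_{ij}^2\,\mathbb E|\varepsilon_i'|^2\,\mathbb E|\varepsilon_j''|^2\le|m'||m''| .$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$h\,\sigma_{k(I)+1}(G_I)\le\sqrt{2^T|m'||m''|/\delta}\quad\text{for all }I.$$

It remains to compare $|m'|$ with $a'$. Put $y_*=\max|y_{t,j}|^2$. If $|m'|\le4y_*/\delta$, then $|m'|\le a'$. Otherwise consider $Y=\langle\hat a,m'\rangle/|m'|\le|\hat a|$. It is a linear combination of independent entries with coefficients in $[0,y_*]$. So it has mean $|m'|$ and variance at most $y_*|m'|$. Chebyshev's inequality gives $\mathbb P(Y<|m'|/2)\le\delta$.

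Thus $|m'|\le a'$ with probability at least $1-\delta$, and likewise $|m''|\le a''$. The total failure probability is at most $\sum_c3\delta\le\alpha$. □

### A.2 Filtered walks

For $C$ in the net, let $\mathcal M=(1-\eta)\sum_tC_t\otimes M_t$, acting on $L^2(\mu;\mathbb R^r)$. Call the pair $(C,[\theta,\theta'])$ *good* if no eigenvalue of $\mathcal M$ has modulus in $[\theta,\theta']$. Since $\mathcal M$ has rank at most $r^2$, every $C$ belongs to a good pair.

For a good pair, let $\mathcal O\subset\mathbb R^r\otimes\mathcal H$ be spanned by the eigenfunctions whose eigenvalues have modulus above $\theta'$. These functions are bounded. For $\phi\in\mathcal O$, write $\bar\phi=\nu^{-1/2}(\phi(x_i))_{i\in F_*}$.

**Lemma A.1.** *For a good pair, $\|S\|_F=O_P(1)$, and $\bar\phi^TS\bar\phi'\to\langle\phi,\phi'\rangle$ in probability for all $\phi,\phi'\in\mathcal O$. A symmetric matrix within $o_P(1)$ of $S$ in Frobenius norm can be computed in polynomial time.*

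*Proof.* **Part 1: set-up.** Because expected degrees are equal, distinct entries of $A_t$ are uncorrelated. So $\hat d_t-d_t=O_P(\sqrt{d_t/n})$. We condition on $F_0$ and may assume $\hat d_t-d_t=o(\sqrt{d_t})$. The truncation of $N$ in Step 1 occurs with probability $o(1)$, so we may take $|F_*|=N$. Its factorial moments are $\mathbb EN(N-1)\cdots(N-j+1)=\nu^j$.

Given the types, write

$$\mathbb EX_{ij}=\nu^{-1}\mathcal M_n(x_i,x_j),\qquad\mathbb E[X_{ij}\otimes X_{ij}]-\mathbb EX_{ij}\otimes\mathbb EX_{ij}=\nu^{-1}\Sigma_n(x_i,x_j).$$

Both kernels are uniformly bounded and define self-adjoint operators. Also $\mathcal M_n\to\mathcal M$ in norm and $\|\mathcal M\|<\theta''$. So for large $n$, the spectrum of $\mathcal M_n$ lies in $\Omega$ at distance bounded away from zero from $\partial\Omega$.

Next, $\Sigma_n=(1-\eta)\sum_tC_t\otimes C_t\otimes s_t$, where $s_t(x_i,x_j)=n\operatorname{Var}(A_{t,ij}\mid x_i,x_j)/\hat d_t$. The kernel $s_t$ is symmetric and nonnegative, with row integrals at most $d_t/\hat d_t$. Thus $\|s_t\|\le1+o(1)$, and Lemma 2.1(iii) gives $\|\Sigma_n\|\le1$ for large $n$.

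The factorial moments and (1) give

$$\mathbb E\,\bar\phi^TS\bar\phi'=\langle\phi,q(\mathcal M_n)\phi'\rangle\to\langle\phi,\phi'\rangle .$$

In the second moment, vertex-disjoint pairs of paths contribute exactly the square of the mean. So $\nu^2\operatorname{Var}(\bar\phi^TS\bar\phi')$ is a sum over ordered pairs of directed paths that meet. Likewise, $\mathbb E\|S\|_F^2$ is a sum over pairs with the same start and the same end.

**Part 2: shapes.** For each edge common to both paths, split its conditional second moment into a covariance and a product of means. In the first case call the edge *joint*. In the second, treat it as two parallel edges, one for each path. This gives a connected multigraph.

Mark the endpoints of both paths, and every common vertex that is not incident to two joint edges. The marks cut the multigraph into segments. Each segment is joint, or belongs to the first path only, or belongs to the second path only. Forgetting node names and segment lengths leaves a *shape*, with $v$ marks, $e$ segments and cycle rank $\chi=e-v+1\ge0$. Conversely, each assignment of positive lengths to the segments of a shape gives exactly one configuration, up to the naming of nodes.

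Marks other than the endpoints have degree at least 3. Hence $2e\ge3(v-4)$, which gives $v\le2\chi+10$ and $e\le3\chi+9$. Only shapes with $v\le2L+2$ occur. A shape is determined by the two sequences of marks and by which segments are joint. So at most $v^2(2v)^v$ shapes have $v$ marks. There are therefore $O(1)$ shapes with $\chi\le1$, and at most $(C_1L)^{C_1\chi}$ shapes for each $\chi\ge2$.

For any lengths, the number of vertices minus the number of edges is $1-\chi$. After summing over node names and integrating out the unmarked types, a shape contributes

$$\nu^{1-\chi}\sum_{\ell_1,\dots,\ell_e\ge1}q_\ell\,q_{\ell'}\operatorname{Val}(\ell_1,\dots,\ell_e).\tag{5}$$

Here $\ell$ and $\ell'$ are the total lengths of the two paths, and $q_\ell=0$ for $\ell>L$. The quantity Val is an integral, over the marked types, of a sum of at most $r^{2v}$ products. Each product has bounded factors at the endpoints and one factor for each segment $a$. That factor is an entry of the kernel $\Sigma_n^{\ell_a}(x,y)$ if the segment is joint, and of $\mathcal M_n^{\ell_a}(x,y)$ otherwise. If the paths traverse a joint segment in opposite directions, two indices are exchanged, because each $X_{ij}$ is symmetric.

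**Part 3: summing over lengths.** Insert $q_\ell=\frac1{2\pi i}\oint q(z)z^{-\ell}\,dz/z$ in (5), and the same formula for $q_{\ell'}$ with variable $z'$. Integrate over large circles. The sums over lengths then converge absolutely and factor. Each segment gives an entry of the kernel of

$$\sum_{j\ge1}u^{-j}Y^j=u^{-1}Y+u^{-1}Y(u-Y)^{-1}Y,\tag{6}$$

where $(Y,u)$ is $(\mathcal M_n,z)$, $(\mathcal M_n,z')$ or $(\Sigma_n,zz')$. Because $Y$ has a bounded kernel, the kernel of (6) is analytic for nonzero $u$ outside the spectrum of $Y$. It is bounded pointwise by $C_2|u|^{-1}(1+\|(u-Y)^{-1}\|)$.

When $z$ and $z'$ lie outside the interior of $\Omega$, they stay away from the spectrum of $\mathcal M_n$, and $|zz'|\ge\theta^2>1\ge\|\Sigma_n\|$. So we may move both contours to $\partial\Omega$. There all the kernels (6) are uniformly bounded and $|q|\le2$. Hence

$$|(5)|\le\nu^{1-\chi}C_3^{\chi+1}.$$

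Shapes with $\chi\ge2$ contribute at most $\sum_{\chi\ge2}\nu^{1-\chi}C_3^{\chi+1}(C_1L)^{C_1\chi}=o(1)$. Those with $\chi=1$ contribute $O(1)$, and those with $\chi=0$ contribute $O(\nu)$. Thus $\operatorname{Var}(\bar\phi^TS\bar\phi')=O(1/\nu)$.

In $\mathbb E\|S\|_F^2$ the paths share both endpoints, so the only shape with $\chi=0$ is a single joint segment. It contributes at most $C_4\nu\sum_\ell q_\ell^2\|\Sigma_n\|^\ell\le C_4\nu/n^2$, by (1) and Parseval's identity on the unit circle. Hence $\mathbb E\|S\|_F^2=O(1)$.

**Part 4: computation.** Following Alon et al. [1995], colour the nodes independently and uniformly with $L+1$ colours. Keep in (2) only the paths with distinct colours, and divide each by its probability of being kept, which is at least $e^{-L-1}$. Dynamic programming over sets of colours computes this unbiased estimate of $S$ in $2^Ln^{O(1)}$ operations.

To bound its second moment, take absolute values in (5). We have $|q_\ell|\le1$ and $|\operatorname{Val}|\le C_5^{\chi+1}(\theta'')^{2L}$, and at most $2^{2L}$ length vectors contribute for each shape. So the expected squared Frobenius norm is $O(\nu)\,(2\theta'')^{2L}\exp(2L)$. This is a power of $n$ determined by $T$ and the tuning constants. Averaging over polynomially many colourings makes the mean squared error $o(1)$. □

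### A.3 The probes span the visible subspace

Let $(e_a)$ be an orthonormal basis of $\mathcal H$. These functions are bounded and have mean zero. For a vector $v$ on a node set $F$, define its norm and its *profile* by

$$\|v\|_{(F)}^2=\frac1{|F|}\sum_{j\in F}v_j^2,\qquad f_v=\sum_ae_a\,\frac1{|F|}\sum_{j\in F}e_a(x_j)v_j\in\mathcal H .$$

If $\|v\|_{(F)}=O_P(1)$, centring changes $f_v$ by $o_P(1)$. All probes on $F_*$ have norm $O_P(1)$ by construction, so their profiles are tight.

**Lemma A.2.** *In any subsequential limit in distribution, the invariant subspace $\mathcal G$ generated by the profiles of the probes on $F_*$ contains $\mathcal V$ almost surely.*

*Proof.* Fix a good pair and an orthonormal basis $\phi_1,\dots,\phi_m$ of $\mathcal O$, where $m\le r^2$. Let $\bar\Phi$ have columns $\bar\phi_a$. By the law of large numbers and Lemma A.1, both $\bar\Phi^T\bar\Phi$ and $\bar\Phi^TS\bar\Phi$ tend to the identity. By Cauchy–Schwarz, $\bar\Phi^TS^2\bar\Phi\succeq(1-o_P(1))\mathrm{Id}$.

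This matrix is the conditional covariance of $\bar\Phi^TS\mathbf g$. So the $r^2$ Gaussian vectors give an $m\times r^2$ matrix whose $m$th singular value is bounded below. Normalizing preserves this, because $|S\mathbf g|=O_P(1)$. There are finitely many good pairs. Hence, almost surely in the limit, no nonzero $\phi$ in any $\mathcal O$ has all its $r$ coordinate functions orthogonal to $\mathcal G$.

Let $\mathcal U$ be the orthogonal complement of $\mathcal G$ in $\mathcal H$, and suppose $\rho(\mathcal U)>1$. This number is the modulus of an eigenvalue of $\sum_tM_t\otimes M_t$, so $\sqrt{\rho(\mathcal U)}\ge1+5\eta$. Write $M_t|_{\mathcal U}/\sqrt{\rho(\mathcal U)}$ in an orthonormal basis and pad it with zeros to size $r$. Let $C$ be a nearest point of the net to this tuple. The corresponding $\mathcal M$ preserves $\mathbb R^r\otimes\mathcal U$, and its norm there is at least

$$(1-\eta)(1+5\eta)-\eta/2>1+2\eta .$$

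For a good pair containing $C$, the space $\mathcal O$ therefore contains a nonzero element of $\mathbb R^r\otimes\mathcal U$. This is a contradiction. Hence $\mathcal U\subset\mathcal N$, that is, $\mathcal G\supset\mathcal V$. □

**Lemma A.3.** *Let $v$ be a centred vector on $F$ with norm $O_P(1)$, computed without using the nodes of $F_a$. Then (3) has norm $O_P(1)$ and profile $M_tf_v+o_P(1)$.*

*Proof.* Condition on the earlier types, entries and internal randomness. The coordinates of (3) are then i.i.d. Since $v$ is centred, the mean of coordinate $i$ given $x_i=x$ is

$$\sqrt{d_t/\hat d_t}\ \frac1{|F|}\sum_{j\in F}M_t^{(n)}(x,x_j)v_j .\tag{7}$$

Its conditional second moment is $O_P(1)\|v\|_{(F)}^2$, uniformly in $x$, because $P_{t,ij}=O(d_t/n)$. With $M_t$ in place of $M_t^{(n)}$, the average in (7) is exactly $(M_tf_v)(x)$. By Cauchy–Schwarz, the squared $L^2$ error of this replacement is at most

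$$\|v\|_{(F)}^2\,\frac1{|F|}\sum_{j\in F}\int(M_t^{(n)}-M_t)^2(x,x_j)\,d\mu(x)=o_P(1).$$

Both claims now follow from the Markov and Chebyshev inequalities. □

### A.4 Power and estimation

*Proof of Theorem 3.2.* **Part 1: reduction to conditional means.** Fix $c$, allowing $c=\infty$ to mean no clipping. Condition on everything not involving $F_{r+2}$. Let $H'_t$ be the linear map into $L^2(\mu)$ whose columns are the coordinates of $x\mapsto\mathbb E[Z'_{t,i}\mid x_i=x]$. Put $H'_I=[H'_t:t\in I]$, and define $H''_t$ and $H''_I$ likewise.

The rows indexed by $i\in F_{r+2}$ are i.i.d. Given $x_i$, the vectors $Z'_{s,i}$ and $Z''_{t,i}$ are independent, with second moments $O_P(1)$ uniformly in $x_i$. Therefore

$$G_{st}=(H'_s)^*H''_t+O_P(n^{-1/2}).\tag{8}$$

The first column of $H'_t$ tends to the constant function 1. By the proof of Lemma A.3, the others are $M_tf_v+o_P(1)$, where $v$ ranges over the clipped probes. The same holds for $H''_t$.

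**Part 2: singular values.** First take $c=\infty$, and pass to a subsequential limit as in Lemma A.2. By Lemma A.3, the profiles on $F_r$ and on $F_{r+1}$ lie in $\mathcal G$. Both sets include $M_wf$ for every profile $f$ on $F_*$ and every word with $1\le|w|\le r$.

Words of length less than $r$ generate $\mathcal G$, so both sets span $\sum_tM_t\mathcal G$. This space equals $\mathcal G$. Indeed, an element of $\mathcal G$ orthogonal to it is annihilated by every $M_t$, and so is orthogonal to $\mathcal H$.

The limits of $H'_I$ and $H''_I$ thus have the same range, $\operatorname{span}(1)\oplus\sum_{t\in I}M_t\mathcal G$. Its dimension is at least $j:=k_{\rm vis}(I)$. Since this holds for every subsequential limit,

$$\sigma_j(H'_I),\quad\sigma_j(H''_I),\quad\sigma_j\big((H'_I)^*H''_I\big)\quad\text{are bounded below.}\tag{9}$$

Clipping changes an entry $v_i$ by at most $v_i^2/c$. So it changes a profile by at most $C_6\|v\|_{(F)}^2/c$. Given $\epsilon>0$, we can therefore choose a finite $c$ and a constant $s_0>0$ with the following property. For large $n$, with probability at least $1-\epsilon$, all the singular values in (9), computed with clipping, exceed $s_0$.

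For this fixed $c$, $|y_{t,j}|^2=O_P(1/d_t)$ uniformly in $j$. So the conditional second moment of $\hat a_i$ is $O_P(1)$. It follows that $a'$ and $a''$ are $O_P(\sqrt n)$, and $\lambda_c=O_P(n^{-1/2})$. With (8), and since $\epsilon$ is arbitrary, this proves (a).

**Part 3: small changes.** If $t$ is visible, then $k_{\rm vis}(\{t\})=K=\dim U_t$. By (7) and the formula for $P_t$, all columns of $H'_t$ and $H_t''$ lie in $U_t$. Choose an isometry $J_t:\mathbb R^K\to U_t$, and write $H'_t=J_tR'_t$ and $H''_t=J_tR''_t$. On the event in Part 2, $R'_t$ and $R''_t$ have full row rank, with singular values at least $s_0$. The same holds at time $s$. For $I=\{s,t\}$,

$$(H'_I)^*H''_I=\operatorname{diag}(R'_s,R'_t)^T\begin{pmatrix}\mathrm{Id}&J_s^*J_t\\J_t^*J_s&\mathrm{Id}\end{pmatrix}\operatorname{diag}(R''_s,R''_t).$$

The middle matrix has eigenvalues $1\pm\cos\vartheta$, where $\vartheta$ ranges over the principal angles between $U_s$ and $U_t$. Its $(K+1)$th largest eigenvalue is $1-\sqrt{1-\gamma_{st}^2}\ge\gamma_{st}^2/2$. Hence

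$$\sigma_{K+1}(G_I)\ge s_0^2\gamma_{st}^2/2-O_P(n^{-1/2}).$$

Since $\lambda_c=O_P(n^{-1/2})$ and $\sqrt n\,\gamma_{st}^2\to\infty$, this proves (b). □

*Proof of Theorem 4.1.* Take $c=\infty$, and put $\bar G_{st}=(H_s')^*H_t''=(R'_s)^TJ_s^*J_tR''_t$. By (9), the $K$th singular values of $R'_t$, $R''_t$ and $\bar G_{tt}$ are bounded below, and likewise at time $s$. When these matrices have rank $K$, we have $\bar G_{tt}^+=(R''_t)^+((R'_t)^T)^+$. The factors $R'$ and $R''$ then cancel:

$$\operatorname{tr}\big(\bar G_{ss}^+\bar G_{st}\bar G_{tt}^+\bar G_{ts}\big)=\operatorname{tr}(J_s^*J_tJ_t^*J_s)=K-\tfrac12\|\Pi_s-\Pi_t\|_F^2 .$$

All these matrices are $O_P(1)$. The rank-$K$ truncated pseudoinverse is Lipschitz near bounded rank-$K$ matrices whose $K$th singular value is bounded away from zero. The result follows from (8). □

## B Proofs of the lower bounds

We use two standard facts.

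First, suppose that given some revealed variables, $\mathbb Q$ has independent Bernoulli entries with means $P^0_{t,ij}$. Suppose $\mathbb P$ has means $P^0_{t,ij}+\Delta_{t,ij}$, with $\Delta$ random. Let $\mathcal E$ be an event for the latent variables with probability $1-o(1)$. The likelihood ratio restricted to $\mathcal E$ has second moment

$$\mathbb E\,1_{\mathcal E}1_{\mathcal E'}\prod_{t,\,i<j}\Big(1+\frac{\Delta_{t,ij}\Delta'_{t,ij}}{P^0_{t,ij}(1-P^0_{t,ij})}\Big)\le\mathbb E\,1_{\mathcal E}1_{\mathcal E'}\exp\sum_{t,\,i<j}\frac{\Delta_{t,ij}\Delta'_{t,ij}}{P^0_{t,ij}(1-P^0_{t,ij})},\tag{10}$$

where primes denote a conditionally independent copy. If (10) is bounded, then $\mathbb P$ is confusable with $\mathbb Q$, by Cauchy–Schwarz.

Second, call $Y$ $s$-sub-Gaussian if $\mathbb Ee^{\langle u,Y\rangle}\le e^{s|u|^2/2}$ for all $u$. Writing $e^{|RY|^2/2}=\mathbb E_{\mathbf g}e^{\langle\mathbf g,RY\rangle}$ shows that for such $Y$,

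$$\mathbb Ee^{|RY|^2/2}\le\det(\mathrm{Id}-sRR^T)^{-1/2}\quad\text{if }s\|R\|^2<1.\tag{11}$$

*Proof of Theorem 3.3(a).* Reveal all $\psi(x_i)$. Let $N_t$ be the matrix of $M_t$ on $\mathcal N$, and write $\xi_i=\xi(x_i)$. Then $\Delta_{t,ij}=\sqrt{d_t}\,\xi_i^TN_t\xi_j/n$. Choose $\kappa>1$ with $\kappa^2\rho(\mathcal N)<1$, and let $\mathcal E=\{n^{-1}\sum_i\xi_i\xi_i^T\preceq\kappa\,\mathrm{Id}\}$. With $\zeta_i=\xi_i\otimes\xi_i'$, the exponent in (10) is

$$\frac1{2n}\sum_t\sum_{i\ne j}(1+\epsilon_{t,ij})\,\zeta_i^T(N_t\otimes N_t)\zeta_j,\qquad1+\epsilon_{t,ij}=\frac{d_t}{nP^0_{t,ij}(1-P^0_{t,ij})}.$$

The $\epsilon_{t,ij}$ depend only on the revealed variables. They are uniformly $O(d_t^{-1/2})+o(1)$, and they are $o(1)$ if $\mathcal V=0$. Split the exponent as $Y_1+Y_2$, where $Y_2$ contains the terms with $\epsilon_{t,ij}$. By Hölder's inequality, it suffices to bound $\mathbb E1_{\mathcal E'}e^{\kappa Y_1}$ and $\mathbb Ee^{\kappa'Y_2}$, where $1/\kappa+1/\kappa'=1$.

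Put $\Gamma=n^{-1/2}\sum_i\zeta_i$. Since $\xi$ is bounded, $Y_1\le\rho(\mathcal N)|\Gamma|^2/2+O(1)$. Given $\xi'$ satisfying $\mathcal E'$, for any matrix $U$,

$$\mathbb E\exp\Big(n^{-1/2}\sum_i\xi_i^TU\xi'_i\Big)\le\exp\Big(\frac1{2n}\sum_i|U\xi_i'|^2\Big)\le e^{\kappa\|U\|_F^2/2}.$$

So $\Gamma$ is conditionally $\kappa$-sub-Gaussian. It has fixed dimension, so (11) bounds the first expectation.

For the second, write $\kappa'Y_2=\zeta^TE\zeta$, where $\zeta=(\zeta_i)$. The symmetric matrix $E$ has zero diagonal blocks, and $\|E\|_F\le C_7\max|\epsilon_{t,ij}|$. The $\zeta_i$ are independent, centred and bounded, so $\zeta$ is $s$-sub-Gaussian for a constant $s$.

The decoupling inequality states that $\mathbb Ee^{\zeta^TE\zeta}\le\mathbb Ee^{4\zeta^TE\tilde\zeta}$ for an independent copy $\tilde\zeta$. This is Theorem 6.1.1 of Vershynin [2018], whose proof applies unchanged to independent blocks. With (11), it gives

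$$\mathbb Ee^{\zeta^TE\zeta}\le\mathbb Ee^{8s|E\tilde\zeta|^2}\le(1-16s^2\|E\|_F^2)^{-1/2}.$$

This is bounded once the $\epsilon_{t,ij}$ are small, which proves confusability. The last claim follows because $k\le k_{\rm vis}$ under $\mathbb Q$. □

*Proof of Theorem 3.3(b).* Here $\mathcal N=\mathcal H$. Define $\zeta_i$ and $\Gamma$ as above. Put $m_{t,ij}=M_t(x_i,x_j)/\sqrt{n-d_t}$ for $i<j$, and add coordinates $m_{t,ii}=M_t(x_i,x_i)/\sqrt{2(n-d_t)}$.

Products of distinct standardized entries form an orthonormal basis under $\mathbb Q$. So the largest value of $(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb Q}f^2$ is a sum over sets $\mathcal S$ of off-diagonal coordinates:

$$\sum_{|\mathcal S|\le D}\Big(\mathbb E\prod_{a\in\mathcal S}m_a\Big)^2\le\sum_{j\le D}\frac1{j!}\sum_{a_1,\dots,a_j}(\mathbb E\,m_{a_1}\cdots m_{a_j})^2=\sum_{j\le D}\frac{\mathbb E\langle m,m'\rangle^j}{j!}.$$

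The inequality only adds nonnegative terms. Choose $\rho<\rho_1<\rho_2<1$. For large $n$, $|\langle m,m'\rangle|\le\rho_1|\Gamma|^2/2$.

The $\zeta_i$ are i.i.d., bounded and centred, with identity covariance. Bernstein's inequality on a fine net of the unit sphere gives $\epsilon>0$ such that

$$\mathbb P(|\Gamma|^2>u)\le C_8e^{-\rho_2u/2}\quad\text{for }u\le\epsilon n .$$

The event $|\Gamma|^2\le\epsilon n$ therefore contributes $O(1)$. Its complement has exponentially small probability, and there the sum is at most $\sum_{j\le D}(C_9n)^j/j!=e^{o(n)}$. □

*Proof of Theorem 3.3(c).* Suppose $\pi_n\le u/\sqrt n$ for a constant $u>0$. Reveal the original labels. Let $\mathcal S$ be the set of nodes that redraw, and let $\mathcal E=\{|\mathcal S|\le2u\sqrt n\}$.

Each term in the exponent of (10) is $O(1/n)$. It vanishes unless $\{i,j\}$ meets both $\mathcal S$ and $\mathcal S'$, and there are at most $n|\mathcal S\cap\mathcal S'|+|\mathcal S||\mathcal S'|$ such pairs. So (10) is at most

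$$e^{4C_{10}u^2}\,\mathbb Ee^{C_{10}|\mathcal S\cap\mathcal S'|}\le e^{4C_{10}u^2}(1+\pi_n^2e^{C_{10}})^n=O(1).\qquad\square$$

*Proof of Corollary 5.1.* Let $f_1,f_2\in L^2(\mu)$ be the limiting $\pm1$ labels before and after $\tau$, so that $\langle f_1,f_2\rangle=1-\pi$. Then $\sum_tM_t\otimes M_t$ is the sum of the projections onto $f_1\otimes f_1$ and $f_2\otimes f_2$, weighted by $\Lambda_1$ and $\Lambda_2$. Its norm is the top eigenvalue of

$$\begin{pmatrix}\Lambda_1&(1-\pi)^2\sqrt{\Lambda_1\Lambda_2}\\(1-\pi)^2\sqrt{\Lambda_1\Lambda_2}&\Lambda_2\end{pmatrix},$$

which is the stated $\rho$. For $\pi<1$, the functions $f_1$ and $f_2$ are not orthogonal, so the family is irreducible. Sufficiency follows from Theorem 3.2(b), applied to $s\le\tau<t$ with $\beta_s\beta_t\ne0$. If $\sqrt n\,\pi_n\not\to\infty$, apply Theorem 3.3(c) along a subsequence.

Now suppose $\rho<1$. Compare with independent Erdős–Rényi graphs, which satisfy the membership null. Let $\zeta_{1,i}$ and $\zeta_{2,i}$ be the products of the labels of node $i$ in two independent copies, before and after $\tau$. They are uniform signs with correlation $\omega=(1-\pi_n)^2$. Hence

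$$\mathbb Ee^{u\zeta_{1,i}+v\zeta_{2,i}}=\cosh u\cosh v\,(1+\omega\tanh u\tanh v)\le e^{(u^2+v^2)/2+\omega|uv|}.$$

Put $\Gamma_a=n^{-1/2}\sum_i\zeta_{a,i}$. For some $\Lambda'_a\to\Lambda_a$, the bound (10) is at most

$$\mathbb Ee^{(\Lambda'_1\Gamma_1^2+\Lambda'_2\Gamma_2^2)/2}=\mathbb E_{\mathbf g}\,\mathbb E\,e^{\sum_a\sqrt{\Lambda'_a}\,\mathbf g_a\Gamma_a}\le\mathbb E_{\mathbf g}\,e^{(\rho+o(1))|\mathbf g|^2/2}=\frac1{1-\rho}+o(1),$$

where $\mathbf g$ is standard Gaussian in $\mathbb R^2$. So the change is not detectable. □
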